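# COMPACT CONSTRAINTS WITH A CUBIC RAYLEIGH QUOTIENT ITERATION FOR ALL LINEAR OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Rayleigh quotient iteration depends on two choices, a left inverse and a retraction. We determine the compact connected constraint manifolds on which these can be fixed in advance so that the iteration converges cubically at every nondegenerate critical point of every linear objective. Up to an affine change of variables, they are the products of a symmetric R-space and ovaloids. An order above three is possible exactly for products of ovaloids. The main step is a rigidity theorem of affine differential geometry in arbitrary codimension: a parallel second fundamental form with a positive definite component and no principal vector forces local invariance under reflections. We also classify the compact connected submanifolds of an affine space with parallel second fundamental form, extending a theorem of Ferus to arbitrary transversal bundles.

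**Key words.** Rayleigh quotient, Lagrange multiplier, Left inverse, Retraction, Cubic convergence, Symmetric R-space, Affine immersion.

**AMS subject classifications.** 65K10, 65F15, 53A15, 53C35, 53C40

## 1. Introduction.

Consider a Euclidean space $E$ and a smooth connected embedded submanifold $\mathcal M$ of positive dimension, given locally by a constraint $C(x)=0$ whose Jacobian $J_C$ has full row rank. The critical points of a linear objective $a^Tx$ on $\mathcal M$ solve

$$L(x,\lambda)=a-H(x)\lambda=0,\qquad C(x)=0,\qquad H=J_C^T. \tag{1.1}$$

Nguyen [9] associates a Rayleigh quotient iteration (RQI) with any left inverse $H^-$ of $H$ and any retraction $r$. With $\Pi_H=I-HH^-$, one step is

$$\lambda=H^-(x)a,\qquad \Pi_HL_x(x,\lambda)\eta=-\Pi_Ha,\qquad J_C\eta=0,\qquad x_+=r(x,\eta). \tag{1.2}$$

Many problems that are linear in their data take the form (1.1) in suitable variables:

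- The symmetric eigenvector/invariant subspace problem. Here $\mathcal M$ consists of the orthogonal projectors of a given rank, and $a$ is the matrix.
- The polar decomposition and Procrustes problems. Here $\mathcal M$ is a rotation group or a Stiefel manifold.
- The simultaneous computation of all eigenvectors. Here $\mathcal M$ consists of the symmetric matrices with a prescribed spectrum.
- The symmetric tensor eigenpair problem. Here $\mathcal M=\{x^{\otimes m}:\|x\|=1\}$.

We call a smooth pair $(H^-,r)$ that does not depend on $a$ a *scheme*. A scheme is *cubic* if

$$\|x_+-x_*\|=O(\|x-x_*\|^3)$$

for every $a$ and every nondegenerate critical point $x_*$ of $a$. Independence of $a$ is essential, since a retraction that uses $a$ can absorb the Chebyshev correction on any manifold.

Classical RQI is a cubic scheme. Cubic convergence of Newton's method for the Rayleigh quotient on spheres and Grassmannians is studied in [15], [4], [1]. The criteria in [9], [10] test a given iteration at a given solution. These works leave a prior question: *which constraints admit a cubic scheme at all?* Both $H^-$ and $r$ range over infinite-dimensional families, so the failure of the usual choices does not settle it.

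The geometric literature covers special cases. For the least squares left inverse and a second-order retraction, cubic convergence means that the Euclidean second fundamental form is parallel. Ferus [6] classified such submanifolds. With that left inverse and an arbitrary retraction, it means that the Gauss image is totally geodesic, a condition studied by Chen and Yamaguchi [3] and Nikolaevskii [11]. There are pseudo-Euclidean and symplectic versions of Ferus's theory [7], [8]. In all these settings the shape operator is the adjoint of the second fundamental form, so one is parallel when the other is.

A general left inverse has no such duality, and leads to affine immersions. Parallel affine immersions have been classified for hypersurfaces (the Pick–Berwald theorem, see [12]), for surfaces in $\mathbb R^4$ [13], for flat connections in codimension two [14], and in maximal codimension [16]. We know of no classification covering arbitrary codimension.

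Our results are as follows.

- A compact connected $\mathcal M$ admits a cubic scheme exactly when it is affinely a product of a symmetric R-space and ovaloids. It admits a scheme of higher order exactly when it is affinely a product of ovaloids (Theorem 6.2).
- Without compactness, suppose that some linear objective has a nondegenerate local minimum at which the second fundamental form has no principal vector (section 5). Then every cubic scheme comes from local reflection symmetries of $\mathcal M$ (Theorem 6.1).
- A compact connected submanifold with parallel second fundamental form, for any transversal bundle, is affinely a product of a symmetric R-space and plane ovals (Corollary 6.4).
- There is no cubic scheme on the Stiefel manifold of $n\times p$ frames with $1<p<n$, or on an isospectral manifold with at least three distinct eigenvalues (section 7).

We treat only the case $H=J_C^T$. The two-sided RQI lies outside our classification: its manifold of rank-one idempotents is noncompact, and all its nondegenerate critical points are saddles.

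## 2. The eigenvector problem and its reflection.

Let $\mathcal M=\{xx^T:\|x\|=1\}$, and let $v$ be a unit eigenvector of a symmetric matrix $a$ with a simple eigenvalue. The Householder matrix $W=I-2vv^T$ commutes with $a$. Hence $Y\mapsto WYW$ preserves both $\mathcal M$ and the objective. It acts as $-I$ on the tangent space at $vv^T$ and as $I$ on the normal space. Classical RQI commutes with this map, so its error map is odd and has no quadratic term.

We call a compact connected submanifold of a Euclidean space a *symmetric R-space* if it is invariant under the orthogonal reflection in each of its affine normal spaces. We allow a point. Ferus [6] (see also [5]) proved that, inside their affine hulls, these are the orbits $\mathrm{Ad}(\mathsf K)\xi\subset\mathfrak p$ of isotropy representations of symmetric spaces of compact type with $(\mathrm{ad}\,\xi)^3=-\mathrm{ad}\,\xi$. They are therefore known explicitly. Our proofs use only the reflection property.

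There is a second source of fast convergence. An *ovaloid* is a compact connected hypersurface with definite second fundamental form, and an *oval* is an ovaloid in a plane. On an ovaloid the step $\eta$ determines $a$ up to a factor, so a suitable retraction goes directly to the solution. We will show that on compact constraints there is no third source.

## 3. Left inverses as transversal bundles.

The transpose of $H^-$ is a right inverse of $J_C$. Its image $N_x$ is a complement of the tangent space $T_x$, and each complement comes from exactly one left inverse. Thus a smooth choice of left inverse on $\mathcal M$ means a smooth bundle $N$ with $E=T\oplus N$.

The ordinary derivative $D$ splits accordingly. For tangent fields $u,v$ and a section $\xi$ of $N$,

$$D_uv=\nabla_uv+\alpha(u,v),\qquad D_u\xi=-S_\xi u+\nabla^\perp_u\xi .$$

Here $\nabla$ is torsion free, $\alpha$ is the symmetric $N$-valued second fundamental form, and $S$ is the shape operator. We abbreviate $S_{\alpha(v,w)}$ to $S_{vw}$. Flatness of $D$ gives the Gauss and Ricci equations [12]:

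$$R(u,v)w=S_{vw}u-S_{uw}v,\qquad R^\perp(u,v)\xi=\alpha(u,S_\xi v)-\alpha(v,S_\xi u). \tag{3.1}$$

It also gives the Codazzi equations: $(\nabla_u\alpha)(v,w)$ is totally symmetric, and $(\nabla_uS)_\xi v$ is symmetric in $u,v$.

Differentiating $J_Cw=0$ gives $\alpha=-(H^-)^TJ_C^{(2)}$ on $T\times T$. Hence $w^TL_x\eta=a^T\alpha(\eta,w)$ for tangent $\eta,w$. The kernel of $\Pi_H$ is $T^\perp$, so the step in (1.2) is determined by

$$a(\alpha(\eta,w))=-a(w)\qquad\text{for all }w\in T_x, \tag{3.2}$$

where $a$ is now regarded as a linear form. This equation is affinely invariant. Intersecting $N$ with the direction space of the affine hull of $\mathcal M$ does not change it. We therefore assume from now on that $\mathcal M$ is *full*, meaning that its affine hull is $E$.

The Hessians of the linear objectives that are critical at $x$ form the space

$$\mathcal Q_x=\{b\circ\alpha_x:b\in N_x^*\}.$$

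If $\mathcal M$ is compact, then $\mathcal Q_x$ contains a positive definite form at a point $x$ farthest from the origin.

## 4. Retractions and the criterion for cubic convergence.

A retraction is a smooth map from a neighborhood of the zero section of $T$ to $\mathcal M$, with $r(x,0)=x$ and $\partial_\eta r(x,0)=I$. Let $K_x(\eta,\eta)$ be the $T$-component of $\frac{d^2}{dt^2}r(x,t\eta)$ at $t=0$, extended to a symmetric bilinear map. The exponential map of $\nabla$ has $K=0$. For $N=T^\perp$, the condition $K=0$ defines the second-order retractions of [2].

Near $x_*$, write the points of $\mathcal M$ as $x_*+e+\varphi(e)$ with $e\in T_{x_*}$ and $\varphi(e)\in N_{x_*}$. The second coordinate derivatives of this parametrization lie in $N_{x_*}$. Splitting them and their first derivatives into components gives

$$D^2\varphi(0)=\alpha,\qquad D^3\varphi(0)=\nabla\alpha,\qquad \Gamma_e(u,w)=S_{uw}e+O(\|e\|^2),$$

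where $\Gamma$ denotes the Christoffel symbols of $\nabla$. If $x_*$ is critical for $a$ and $f=a\circ\varphi$, then (3.2) becomes

$$D^2f(e)[\eta,w]-Df(e)[\Gamma_e(\eta,w)]=-Df(e)[w]. \tag{4.1}$$

**Proposition 4.1.** *Assume that some linear objective has a nondegenerate critical point. A scheme is cubic if and only if*

$$(\nabla_u\alpha)(v,w)+\alpha(K(u,v),w)=0\quad\text{on }\mathcal M. \tag{4.2}$$

*In that case $\alpha$ is parallel for the connections $\hat\nabla=\nabla-\frac12K$ and $\nabla^\perp$, and its values span $N$ at every point.*

*Proof.* Let $x_*$ be a nondegenerate critical point of $a$. Put $A=a\circ\alpha$ and $Y=a\circ\nabla\alpha$ at $x_*$. Equation (4.1) gives $\eta=-e+\frac12A^{-1}Y(e,e,\cdot)+O(\|e\|^3)$. In the same coordinates the retraction is $e+\eta+\frac12K(\eta,\eta)$ up to terms of degree three. Therefore

$$e_+=\tfrac12\left(A^{-1}Y(e,e,\cdot)+K(e,e)\right)+O(\|e\|^3).$$

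This proves that (4.2) is sufficient.

Conversely, let the scheme be cubic. Let $O$ be the nonempty open set where $\mathcal Q_x$ contains a nondegenerate form. At its points such forms are dense in $\mathcal Q_x$, so (4.2) holds on $O$ and on its closure. By symmetry of $\nabla\alpha$, equation (4.2) implies $\hat\nabla\alpha=0$. Parallel transport therefore preserves $\alpha$ along a path starting in $O$, up to and including its first exit point. That point would then belong to $O$. Hence $O=\mathcal M$.

The span $N'$ of the values of $\alpha$ is a parallel subbundle of $N$. Thus $T\oplus N'$ is invariant under $D$ and is a constant subspace. By fullness it equals $E$. ∎

Suppose now that $\nabla\alpha=0$. Then

$$R^\perp(p,u)\alpha(v,w)=\alpha(R(p,u)v,w)+\alpha(v,R(p,u)w).$$

Substituting (3.1) shows that

$$\Phi_S(p;u,v,w)=\alpha(u,S_{vw}p)+\alpha(v,S_{uw}p)+\alpha(w,S_{uv}p) \tag{4.3}$$

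is symmetric in $p,u$, and hence in all four arguments. We call any linear map $S:N_x\to\mathrm{End}(T_x)$ with this property *admissible*. Differentiating (4.3) shows that $\nabla_qS$ is admissible for every $q$. The next section uses this to prove $\nabla S=0$.

## 5. Spaces of quadratic forms.

In this section $T,N$ are finite-dimensional real vector spaces, and $\alpha:T\times T\to N$ is symmetric with values spanning $N$. We assume that $\mathcal Q=\{b\circ\alpha:b\in N^*\}$ contains a positive definite form $g$. Lengths and eigenvalues refer to $g$. Applying a form $b\circ\alpha$ to an $N$-valued identity means applying $b$.

A nonzero $u$ is a *principal vector* if $\alpha(u,T)$ is a line. Equivalently, $u$ is a common eigenvector of the self-adjoint operators $\hat A$ representing the forms $A\in\mathcal Q$.

**Lemma 5.1.** *Let $K$ be symmetric and let $\alpha(K(u,v),w)$ be totally symmetric. Then every $K(u,\cdot)$ is self-adjoint and commutes with every $\hat A$. If $K\ne0$, there is a principal vector.*

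*Proof.* Both $K(u,\cdot)$ and $\hat AK(u,\cdot)$ are self-adjoint, which proves the first claim. Hence

$$\hat A\hat A'K(u,v)=K(\hat Au,\hat A'v)=\hat A'\hat AK(u,v).$$

The span of the values of $K$ is invariant under the operators $\hat A$, and they commute on it. If it is nonzero, it contains a common eigenvector. ∎

Let $\mu(A)$ be the least eigenvalue of $A\in\mathcal Q$ and $U(A)$ its eigenspace. Call $A$ and $U(A)$ *regular* if $\dim U$ is constant near $A$ in $\mathcal Q$. By upper semicontinuity, the regular forms are open and dense. For a regular $U=U(A)$, the form $A_0=A-\mu(A)g$ belongs to $\mathcal Q$, has kernel $U$, and defines an inner product on $V=T/U$.

**Lemma 5.2.** *(a) For each regular $U$ there is $n=n_U\in N$ with $\alpha(u,u')=g(u,u')n$ on $U\times U$.*

*(b) The vectors $n_U$ span $N$.*

*(c) For a unit vector $u\in U$, put $T_u=\{v:\alpha(u,v)\in\mathbb Rn\}$. Then $T$ is spanned by $T_u$ and the initial velocities of smooth curves through $u$ that stay in regular eigenspaces.*

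*Proof.* Near a regular $A$, both $\mu$ and $U$ are smooth. Given $A'=b\circ\alpha$ and $u\in U$, choose a smooth $u(t)\in U(A+tA')$ with $u(0)=u$. Differentiating the eigenvalue equation gives

$$A_0(\dot u,\cdot)+A'(u,\cdot)=\dot\mu\,g(u,\cdot). \tag{5.1}$$

Evaluating on $U$ proves (a), with $\dot\mu=b(n)$.

If $v$ is $A_0$-orthogonal to all these velocities, then (5.1) gives $b(\alpha(u,v))=0$ whenever $b(n)=0$. Thus $v\in T_u$. Since $U\subset T_u$, this proves (c).

Finally, suppose that $b$ annihilates every $n_U$. Testing on $U(A)$ gives $\mu(A\pm A')\le\mu(A)$ for regular $A$, and by continuity for all $A$. Taking $A=\mp A'$ shows that both $A'$ and $-A'$ are positive semidefinite. So $b=0$, proving (b). ∎

Let $\Pi_u$ be the $A_0$-orthogonal projection of $V$ with kernel $T_u/U$. It is nonzero unless $u$ is principal. The next lemma is an analogue, without any adjointness assumption, of the Peirce decomposition in a Jordan triple system.

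**Lemma 5.3.** *Let $S$ be admissible and $U$ regular. Then $S_n$ acts on $U$ as a scalar $c$. For a unit vector $u\in U$, the maps $P_1v=S_nv$ and $P_2v=S_{uv}u$ preserve $U$ and induce $\frac c2\Pi_u$ and $\frac c4\Pi_u$ on $V$. Moreover,*

$$c\,\alpha(u,v)+2\alpha(u,P_2v)=3\alpha(u,P_1v). \tag{5.2}$$

*Proof.* The identity $\Phi_S(u;v,u,u)=\Phi_S(v;u,u,u)$ reads

$$\alpha(v,S_nu)+2\alpha(u,S_{uv}u)=3\alpha(u,S_nv).$$

Applying $A_0$ gives $S_nu\in U$. For orthonormal $u,v\in U$, applying $g$ gives $g(v,S_nu)=3g(u,S_nv)$. Exchanging $u$ and $v$ shows that both sides vanish. Thus $S_n$ is scalar on $U$, and (5.2) follows.

For $v\in T_u$ we have $\alpha(u,v)=g(u,v)n$, so $P_2v\in U$. From now on regard $P_1,P_2$ as operators on $V$, and write $\Pi=\Pi_u$. We have shown $P_2=P_2\Pi$.

Applying $A_0$ to $\Phi_S(v;w,u,u)=\Phi_S(u;u,v,w)$ gives $P_1=P_2+P_2^T$. Equation (5.2) gives $\Pi(cI+2P_2-3P_1)=0$. Since $\Pi P_2^T=P_2^T$, this is

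$$c\Pi=\Pi P_2+3P_2^T.$$

Multiplying on the right by $I-\Pi$ yields $P_2=\Pi P_2$. Hence $P_2+3P_2^T=c\Pi$. Together with its transpose, this gives $P_2=\frac c4\Pi$, and then $P_1=\frac c2\Pi$. ∎

**Proposition 5.4.** *Assume there is no principal vector. Let $B_\xi(q,p)\in T$ be trilinear and symmetric in $q,p$. If $B(q,\cdot)$ is admissible for every $q$, then $B=0$.*

*Proof.* Write $B_{vw}$ for $B_{\alpha(v,w)}$. The expression

$$\Psi(q,p;u,v,w)=\Phi_{B(q,\cdot)}(p;u,v,w)$$

is symmetric in all five arguments. Fix a regular $U$. Lemma 5.3 provides a linear form $c$ on $T$ such that, for unit vectors $u\in U$,

$$B_n(q,u)=c(q)u,\qquad B_n(q,v)\equiv\tfrac12c(q)\Pi_uv\pmod U. \tag{5.3}$$

*Step 1: $c=0$.* Suppose otherwise. Symmetry gives $c(q)\Pi_uv=c(v)\Pi_uq$. Since $\Pi_u\neq0$, it follows that $T_u=\ker c$ for every unit $u\in U$. In particular $c$ vanishes on $U$.

Choose $m\in T$ with $A_0(m,m)=1$ and $A_0(m,\ker c)=0$, and put $\gamma=c(m)\ne0$. Then $B_n(m,m)\equiv\frac\gamma2m\pmod U$.

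Because $m\notin T_u$, there is $A_1=b\circ\alpha$ with $b(n)=0$ such that $A_1(\cdot,m)$ is nonzero on $U$. Rescale $A_1$ and choose the unit vector $u\in U$ so that

$$A_1(u',m)=g(u',u)\qquad(u'\in U).$$

The form $A_1(u,\cdot)$ vanishes on $T_u$ and equals $1$ at $m$. Hence $A_1(u,\cdot)=A_0(m,\cdot)$.

Put $y=B_{um}(u,u)$ and $z=B_{mm}(u,u)$. Apply Lemma 5.3 to $B(u,\cdot)$, whose scalar is $c(u)=0$. It gives $y\in U$, and (5.2) gives

$$2\alpha(u,y)=3\alpha(u,B_n(u,m))=3\gamma n.$$

Therefore $A_1(m,y)=g(u,y)=\frac32\gamma$.

Applying $A_0$ to $\Psi(u,u;m,m,m)=\Psi(m,m;m,u,u)$ gives $3A_0(m,z)=\frac12\gamma$. Thus $A_1(u,z)=\frac16\gamma$.

Applying $A_1$ to $\Psi(u,u;u,m,m)=\Psi(m,m;u,u,u)$ gives

$$A_1(u,z)+2A_1(m,y)=3A_1(u,B_n(m,m)).$$

This says $\frac16\gamma+3\gamma=\frac32\gamma$, a contradiction.

*Step 2: $B_n=0$.* By Step 1 and (5.3), $B_n$ takes values in $U$. Also,

$$B_{uu}(q,u)=0\quad\text{for every }u\text{ in every regular eigenspace.} \tag{5.4}$$

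Fix $q$ and a unit $u\in U$, and put $\ell(v)=g(u,B_n(q,v))$. Applying $g$ to (5.2) gives

$$2g(u,B_{uv}(q,u))=3\ell(v). \tag{5.5}$$

If $v\in T_u$, the left side vanishes by (5.4), so $\ell(v)=0$. If $v$ is one of the velocities in Lemma 5.2(c), differentiating (5.4) gives

$$2B_{uv}(q,u)+B_n(q,v)=0.$$

With (5.5), this yields $4\ell(v)=0$. Hence $\ell=0$ on $T$.

As $u$ was arbitrary, the values of $B_n$ are orthogonal to $U$, and so they vanish. Lemma 5.2(b) now gives $B=0$. ∎

## 6. Cubic Rayleigh quotient iteration.

For $x\in\mathcal M$, let $\sigma_x$ be the affine involution that fixes $x+N_x$ pointwise and whose linear part is $-I$ on $T_x$.

If $\mathcal M$ is compact, the inverse covariance of the uniform measure on its convex hull defines an inner product on $E$. We call it the *inertia inner product*. Every affine symmetry of $\mathcal M$ preserves this inner product and fixes the centroid $o$ of the hull.

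**Theorem 6.1.** *Let $\mathcal M$ be connected and full, and let it carry a cubic scheme. Assume that at one point $\mathcal Q_x$ contains a positive definite form and $\alpha$ has no principal vector. Then*

$$K=0,\qquad\nabla\alpha=0,\qquad\nabla S=0,$$

*and each $\sigma_x$ preserves a neighborhood of $x$ in $\mathcal M$.*

*If $\mathcal M$ is also compact, it is a symmetric R-space for the inertia inner product, and $N=T^\perp$ for that inner product.*

**Theorem 6.2.** *Let $\mathcal M$ be compact, connected and full.*

*(a) It admits a cubic scheme if and only if it is affinely equivalent to*

$$\mathcal M_0\times\mathcal M_1\times\cdots\times\mathcal M_k,\qquad k\ge0,$$

*where $\mathcal M_0$ is a symmetric R-space and $\mathcal M_1,\dots,\mathcal M_k$ are ovaloids.*

*(b) It admits a scheme with $\|x_+-x_*\|=o(\|x-x_*\|^3)$ at all nondegenerate critical points of all linear objectives if and only if it is affinely equivalent to a product of ovaloids. In that case there is a scheme with $x_+=x_*$ for all $x$ near $x_*$.*

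In the compact case of Theorem 6.1, a cubic left inverse is thus the least squares left inverse for one constant inner product. Letting the inner product vary with $x$ produces no further examples. The one-step scheme in (b) is an existence statement: evaluating its retraction amounts to solving the problem.

*Proof of Theorem 6.1.* By Proposition 4.1, the assumptions on $\alpha$ hold at every point. By (4.2) and Codazzi, $\alpha(K(u,v),w)$ is totally symmetric. Lemma 5.1 gives $K=0$, so $\nabla\alpha=0$.

The tensor $B_\xi(q,p)=(\nabla_qS)_\xi p$ is symmetric in $q,p$ by Codazzi. It is admissible for each $q$ by section 4. Proposition 5.4 gives $\nabla S=0$.

Along a geodesic with initial velocity $u\in T_x$, parallel frames of $T\oplus N$ now satisfy a linear differential equation with the constant coefficient

$$X_u(v+\xi)=\alpha(u,v)-S_\xi u.$$

Integrating the velocity gives

$$\exp_x(u)=x+\sum_{j\ge0}\frac{X_u^ju}{(j+1)!}. \tag{6.1}$$

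The odd-degree terms lie in $T_x$ and the even-degree terms lie in $N_x$. Hence $\sigma_x(\exp_xu)=\exp_x(-u)$, which proves local invariance. Formula (6.1) also shows that $\mathcal M$ is real analytic.

If $\mathcal M$ is compact, then $\mathcal M$ and $\sigma_x(\mathcal M)$ are compact connected analytic submanifolds sharing an open piece. They therefore coincide. Consequently $\sigma_x$ is orthogonal for the inertia inner product and fixes $o$. So $N_x=T_x^\perp$ and $x-o\in N_x$. ∎

It remains to treat principal vectors.

**Lemma 6.3.** *Let $\mathcal M$ be compact, connected and full, with a cubic scheme and a principal vector. Then $E=E_1\oplus E_2$ and $\mathcal M=\mathcal M_1\times\mathcal M_2$, where $\mathcal M_1$ is an ovaloid in $E_1$ and $\mathcal M_2$ may be a point. Moreover, $N=N_1\oplus N_2$ with $N_i\subset E_i$.*

*Proof.* Let $u_0$ be principal, and set

$$N_1=\alpha(u_0,T),\qquad T_1=\{u:\alpha(u,T)\subset N_1\},$$

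$$T_2=\{v:\alpha(T_1,v)=0\},\qquad N_2=\operatorname{span}\alpha(T_2,T_2).$$

For any positive definite $g\in\mathcal Q$, the space $T_1$ is a joint eigenspace and $T_2$ is its orthogonal complement.

There are finitely many such eigenspaces, and $\alpha$ is parallel for $\hat\nabla,\nabla^\perp$. The four spaces therefore extend to parallel bundles on the universal cover. By Lemma 5.1, $\nabla$ also preserves $T_1$ and $T_2$.

Take $u\in T_1$, $v,v'\in T_2$ and $n\in N_1$. The Gauss equations for $R(v,u)u$ and $R(u,v)v'$ give

$$S_{N_1}T_2\subset T_1,\qquad S_{N_2}T_1\subset T_2. \tag{6.2}$$

The Ricci equation for $R^\perp(u,v)n$ gives $\alpha(v,S_nu)\in N_1$. Since also $\alpha(T_1,S_nu)\subset N_1$, we get $S_nu\in T_1$.

Thus $E_1=T_1\oplus N_1$ is invariant under $D$, and is a constant subspace. In particular, all four bundles descend to $\mathcal M$. The projection $\mathcal M\to E/E_1$ has constant rank, with kernel $T_1$. The components of its fibers are ovaloids in translates of $E_1$.

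We claim $N_1\not\subset N_2$. Otherwise (6.2) gives $S_{N_1}T_1\subset T_1\cap T_2=0$, so the line $N_1$ is constant along each of these ovaloids. This is impossible, because a compact hypersurface is somewhere tangent to any given direction. As $\alpha$ spans $N$, it follows that $N=N_1\oplus N_2$.

For $\xi\in N_2$, the Ricci equation now gives

$$\alpha(u,S_\xi v)=R^\perp(u,v)\xi+\alpha(v,S_\xi u)\in N_1\cap N_2=0.$$

So $S_\xi v\in T_2$. With (6.2), this shows that $E_2=T_2\oplus N_2$ is constant too.

The projections of $\mathcal M$ to $E_1$ and $E_2$ have constant rank, so $\mathcal M$ is locally a product. Let $\mathcal M_1\times\{x_2\}$ and $\{x_1\}\times\mathcal M_2$ be the compact connected leaves through a point $(x_1,x_2)$. Consider the set of $y_2\in\mathcal M_2$ with $\mathcal M_1\times\{y_2\}\subset\mathcal M$. It is nonempty and closed. It is also open: the germ at $y_2$ of the slice over $y_1$ is locally constant in $y_1$, and $\mathcal M_1$ is compact and connected.

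Hence $\mathcal M_1\times\mathcal M_2\subset\mathcal M$. Both are compact connected manifolds of the same dimension, so they are equal. ∎

*Proof of Theorem 6.2.* We first construct the schemes.

On a symmetric R-space take $N=T^\perp$ and a retraction with $K=0$. Reflection invariance makes $\varphi$ even, so $\nabla\alpha=0$ and (4.2) holds.

On an ovaloid take any transversal line, and write locally $\alpha=h\,n$. Given $(x,\eta)$, define a linear form $b$ by

$$b(n)=1,\qquad b|_{T_x}=-h(\eta,\cdot).$$

For small $\eta$, let $r(x,\eta)$ be the critical point of $b$ near $x$. In graph coordinates $b=-h(\eta,e)+\frac12h(e,e)+O(\|e\|^3)$, so the implicit function theorem shows that $r$ is a retraction. If $\eta$ solves (3.2), then $a=a(n)b$. Hence $x_+=x_*$ near a critical point.

Taking products of these schemes proves sufficiency in both parts.

For necessity, start with a cubic scheme. If there is no principal vector, Theorem 6.1 applies. Otherwise use Lemma 6.3, and fix $x_1\in\mathcal M_1$ and a nonzero linear form $a_1$ critical there. The slice $\{x_1\}\times\mathcal M_2$ inherits the transversal bundle $N_2$ and the second component of the retraction.

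For an objective $(a_1,a_2)$, the step (3.2) on this slice is $(0,\eta_2)$, where $\eta_2$ is the inherited step for $a_2$. The inherited scheme therefore satisfies the same error bounds. Induction proves (a), with $\mathcal M_0$ either a point or a manifold without principal vectors.

For (b), it remains to exclude an error $o(\|e\|^3)$ on such an $\mathcal M_0$ of positive dimension. Theorem 6.1 applies to any scheme with that error. Thus $K=0$ and $\varphi$ is even. Eliminating $u$ from (6.1) gives

$$\varphi(e)=\tfrac12\alpha(e,e)+\varphi_4(e)+O(\|e\|^6),\qquad \varphi_4(e)=\tfrac18\alpha(e,S_{ee}e).$$

Symmetry of (4.3) gives $D\varphi_4(e)[w]=\frac12\alpha(e,S_{ee}w)$.

Put $A=a\circ\alpha$ and substitute $\eta=-e+\theta+O(\|e\|^4)$ in (4.1), with $\theta$ cubic in $e$. We obtain

$$A(\theta,w)=2a(D\varphi_4(e)[w])-A(e,S_{ew}e)=A(e,R(w,e)e).$$

The retraction adds a cubic term $\kappa(e)$ that is independent of $a$. An error $o(\|e\|^3)$ for all nondegenerate $A$ therefore requires

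$$\alpha(e,R(w,e)e)+\alpha(\kappa(e),w)=0\qquad\text{for all }e,w. \tag{6.3}$$

Use the inertia inner product, and let $g$ be the induced metric. Since $x-o\in N_x$ everywhere, $g=\langle o-x_*,\alpha\rangle$ belongs to $\mathcal Q_{x_*}$. Also, $R$ is the Riemannian curvature of $g$. Applying $g$ to (6.3) gives $\kappa=0$.

Now take a unit vector $u$ in a regular eigenspace. In Lemma 5.3 we have $c=g(S_nu,u)=\|n\|^2>0$, and

$$R(w,u)u=(P_1-P_2)w\equiv\tfrac c4\Pi_uw\pmod U.$$

Choose $w$ with $\Pi_uw\ne0$. Then $R(w,u)u\notin T_u$, so $\alpha(u,R(w,u)u)\ne0$. This contradicts (6.3). ∎

**Corollary 6.4.** *A compact connected full submanifold of an affine space has a transversal bundle with $\nabla\alpha=0$ if and only if it is affinely equivalent to a product of a symmetric R-space and finitely many plane ovals.*

*Proof.* If $\nabla\alpha=0$, the retraction $\exp$ gives a cubic scheme. Each factor produced by Lemma 6.3 inherits $\nabla\alpha=0$.

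On a hypersurface factor of dimension at least two, Lemma 5.3 with $U=T$ gives $(\nabla_qS)_np=c(q)p$. Codazzi then forces $\nabla S=0$. The argument following (6.1) shows that this factor is a sphere for its inertia inner product, as in the Pick–Berwald theorem. Spheres can be absorbed into the symmetric R-space.

Conversely, parametrize an oval so that $\det(\gamma',\gamma'')=1$, and take $N=\mathbb R\gamma''$. Then $\gamma'''$ is tangent, so $\nabla\alpha=0$. Symmetric R-spaces and products were treated above. ∎

## 7. Examples.

### 7.1. Problems with a cubic scheme.

Each manifold below is invariant under the indicated normal reflection. The least squares left inverse with any second-order retraction is therefore cubic.

| Problem | Points of $\mathcal M$ | Reflection |
|---|---|---|
| Hermitian invariant subspaces | projectors $P$ of fixed rank | $Y\mapsto(I-2P)Y(I-2P)$ |
| Polar factor | $X\in SO(n)$ or $U(n)$ | $Y\mapsto XY^*X$ |
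| Real singular vectors | $uv^T$, with $u,v$ unit vectors | $Y\mapsto(I-2uu^T)Y(I-2vv^T)$ |
| Takagi factorization | symmetric unitary $X$ | $Y\mapsto X\bar YX$ |

For real rank-one projectors of size $n\ge3$, the space $\alpha(u,T)$ has dimension $n-1$ for all $u\neq0$. There are no principal vectors, so by Theorem 6.2(b) no scheme improves on the order of classical RQI.

### 7.2. Orbits of irreducible groups.

For these constraints it suffices to test one reflection.

**Proposition 7.1.** *Let $\mathcal M$ be a connected orbit, of positive dimension, of a compact group acting orthogonally and irreducibly on $E$. It admits a cubic scheme if and only if it is a symmetric R-space for the given inner product.*

*Proof.* Irreducibility makes $\mathcal M$ full, and makes the inertia inner product a multiple of the given one. Suppose there is a cubic scheme, and take the decomposition of Theorem 6.2.

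The convex hull of a product is the product of the convex hulls. So the factors are orthogonal, each carrying its own inertia inner product. Since $\mathcal M$ lies on a sphere about $o$, each factor lies on a sphere. The ovaloids are therefore round, and the product is a symmetric R-space. The converse is Theorem 6.2(a). ∎

### 7.3. Stiefel manifolds.

Let $\mathcal M=\{X\in\mathbb R^{n\times p}:X^TX=I\}$ with $1<p<n$. It is an orbit of the irreducible action of $O(n)\times O(p)$. The normal reflection at $\binom{I}{0}$ is

$$\begin{pmatrix}Y_1\\Y_2\end{pmatrix}\mapsto\begin{pmatrix}Y_1^T\\-Y_2\end{pmatrix}.$$

It sends the frame $(e_2,e_{p+1},e_3,\dots,e_p)$ to a matrix whose first column is zero. Hence no scheme is cubic, in contrast with the cases $p=1$ and $SO(n)$.

### 7.4. Isospectral manifolds.

Let $\mathcal M$ be the orthogonal conjugacy class of a real diagonal matrix $\Lambda$ with at least three distinct eigenvalues. After a translation, $\Lambda$ is traceless and the action is irreducible.

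The normal reflection at $\Lambda$ negates the off-diagonal blocks. Label three coordinates from different blocks by $1,2,3$. Rotate $\Lambda$ within their span to obtain $Y$ with $y_{12}y_{23}y_{13}\ne0$. The reflection changes $\operatorname{tr}Y^3$ by $-12y_{12}y_{23}y_{13}$, so it does not preserve $\mathcal M$. Again no scheme is cubic.

### 7.5. Tensor eigenpairs.

Let $\mathcal M=\{x^{\otimes m}:x\in\mathbb R^n,\ \|x\|=1\}$ with $m\ge3$ and $n\ge2$. The objective $x_1^{m-3}x_2^3$ is linear on the tensor space and nonconstant on $\mathcal M$. Its first and second derivatives vanish at $e_1^{\otimes m}$. Thus $\alpha$ does not span $N$ inside the affine hull, and Proposition 4.1 excludes a cubic scheme.
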